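\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\theoremstyle{plain}
\newtheorem{assumption}{Assumption}
\newtheorem{algo}{Algorithm}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\tBB}{\hat\theta_{n,BB}}

\title{Semi-parametric Bayesian inference at exponentially small error levels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Bayesian bootstrap posterior of a parameter defined by a Neyman orthogonal score, with a plug-in nuisance estimate, is known to share a Normal limit with the frequentist estimator. This justifies credible intervals at a fixed level. We prove a stronger form of this Bayesian/frequentist duality: a credible limit with nominal error $\alpha$ misses the truth with probability $\alpha\{1+o(1)\}$, uniformly down to levels far beyond the range of the Normal approximation. For bounded scores and a separately trained nuisance estimate with small enough bias, the result holds whenever $\log(1/\alpha)=o(n)$, and this range cannot be enlarged. For unbounded monotone scores with finite variance we locate the end of the range and give the exact condition on the bias. For a Normally distributed score, for instance, the range ends at $n/(4\log n)$. We also show that fitting the nuisance parameter on the same data can reduce the range to exactly $o(n^{1/3})$, and that among normalized independent and identically distributed weights only the Dirichlet weights attain the full range.
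\end{abstract}

\section{Introduction}

Consider a parameter $\theta_0\in\mathbb R^p$ identified by the moment restriction
\[
E_{P_O}\{m(O;\theta_0,h_0)\}=0,
\]
where $h_0$ is a possibly infinite-dimensional nuisance parameter, such as a propensity score. Given an estimate $\hat h$, the Bayesian bootstrap \citep{Rubin} produces a posterior draw $\tBB$ by solving
\begin{equation}\label{bb}
\sum_{i=1}^n w_{in}\,m(O_i;\theta,\hat h)=0,\qquad (w_{1n},\ldots,w_{nn})\sim\mathrm{Dirichlet}(1,\ldots,1).
\end{equation}
Let $\hat\theta_n$ be the solution with equal weights. \citet[Theorem 2]{SS} show that the posterior law of $\sqrt n(\tBB-\hat\theta_n)$ and the sampling law of $\sqrt n(\hat\theta_n-\theta_0)$ have the same Normal limit. They assume Neyman orthogonality, a Donsker condition and a plug-in bias of order $o(n^{-1/2})$. \citet{LH} obtain this duality for exchangeable weights under the cross-fitting conditions of \citet{DML}, with no Donsker condition on the nuisance space. \citet{Yiu} prove a related theorem for one-step corrected posteriors.

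By these results, a credible limit with nominal error $\alpha$ misses the truth with probability $\alpha+o(1)$. This says little when $\alpha$ is small, as it is when many treatment effects are reported simultaneously. One then needs the probability to be $\alpha\{1+o(1)\}$. Normal approximation can deliver this only in a limited range. For a Studentized mean with three moments it is accurate when $\log(1/\alpha)=o(n^{1/3})$, and for skewed data it fails beyond that point \citep{JSW,SG}. \citet{RS} obtain small relative errors for the bootstrap of smooth functions of means at exponents of order $n^{1/3}$.

The closest work on Dirichlet weights concerns a bounded mean. \citet{Bel} bound posterior tails in terms of a minimal Kullback--Leibler divergence, provided enough prior mass sits at the ends of the support. \citet{Gaffke} conjectured that adding one pseudo-observation at a known bound makes the credible limit conservative for every $n$ and $\alpha$, and \citet{VT} proved this. \citet{Ming} show that the resulting interval has first-order optimal width in the Normal, moderate deviation and large deviation regimes.

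Here we find the asymptotically exact miss probability for the unmodified posterior \eqref{bb}. Theorem \ref{main} shows that the relative error vanishes in a range that can be as large as $\log(1/\alpha)=o(n)$. At a fixed level its assumptions follow from those of \citet{SS}, so it contains their coverage result. It applies to monotone scores that need not be bounded or differentiable, and to bounded smooth scores in any fixed dimension. Theorem \ref{sharp} shows that the tail and bias conditions are sharp. Theorems \ref{reuse} and \ref{weights} describe two effects that the first-order theory cannot detect: re-using the data to fit $\hat h$ has a cost, and the Dirichlet weights cannot be replaced by other normalized i.i.d.\ weights.

\section{Credible Limits for Targeted Parameters}

\subsection{Notation}

The observations $O_1,\ldots,O_n$ are i.i.d.\ with law $P_O$, and $Pf=E_{P_O}\{f(O)\}$. We write $w_{in}=\omega_i/\sum_j\omega_j$, where the $\omega_i$ are independent standard exponential variables, independent of the data. Probability over the weights given the data is denoted by $P_W$, and joint probability by $P_{OW}$. We use $E(Y;F)=E(Y1_F)$ and $y_\pm=\max(\pm y,0)$. The standard Normal density and distribution function are $\phi$ and $\Phi$, and $C$ is a constant that does not depend on $n$ and may change from line to line.

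The law $P_O$ may depend on $n$. Each result is therefore uniform over any class of laws on which its assumptions hold uniformly.

\subsection{Calibration of the Posterior}

Fix a unit vector $a\in\mathbb R^p$ and put
\[
U_n=P_W\{a^\top(\tBB-\theta_0)\le0\}.
\]
The lower credible limit $\inf\{t:P_W(a^\top\tBB\le t)\ge\alpha\}$ exceeds $a^\top\theta_0$ exactly when $U_n<\alpha$. Upper limits correspond to the direction $-a$.

\begin{definition}
The posterior is calibrated at level $\alpha=\alpha_n$, in direction $a$, if $P_O(U_n<\alpha)/\alpha\to1$.
\end{definition}

Unless stated otherwise, $\alpha\le1/2$ and $\log(1/\alpha)=o(n)$. We set
\[
x=\{2\log(1/\alpha)\}^{1/2},\qquad \lambda=x/\sqrt n,
\]
so that $x>1$ and $\lambda\to0$.

\begin{definition}
An event $N_n$ is negligible if $P_O\{P_W(N_n)>\epsilon\alpha\}=o(\alpha)$ for every $\epsilon>0$.
\end{definition}

Finite unions of negligible events are negligible. So are events determined by the data that have probability $o(\alpha)$. By Markov's inequality, so are events with $P_{OW}(N_n)=o(\alpha^2)$, and in particular those with $P_{OW}(N_n)\le Ce^{-n/C}$.

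\section{Duality in the Tails}

\subsection{Motivation}

Let $\psi$ be a standardized score, $u_i=\lambda\psi(O_i)$, and suppose for now that $u_i>-1$. Multiplying the law of each observation by $1+u_i$ gives a new sampling model with likelihood ratio $e^\ell$, where $\ell=\sum_i\log(1+u_i)$. Tilting the weights by $\exp(-\sum_i\omega_iu_i)$ has normalizing constant $\prod_i(1+u_i)^{-1}=e^{-\ell}$. The same statistic thus governs the frequentist and the posterior tail. The higher cumulants that spoil the Normal approximation enter both through $\ell$, and cancel.

The statistic $\ell$ is the dual form of the empirical log-likelihood ratio \citep{Owen}, evaluated at a non-random multiplier. Tilting followed by a Berry--Esseen bound is the classical method of Cram\'er; see also \citet{BR}. The work lies in applying it to the data and the weights together, with only two moments and a nonlinear remainder.

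\subsection{Problem formulation and assumptions}

The main theorem uses two assumptions.

\begin{assumption}\label{lin}
There are functions $\psi=\psi_n$ with $P\psi=0$, $P\psi^2=1$ and $\psi_n^2(O)$ uniformly integrable, functions $f=f_n$ with a fixed number of uniformly bounded components, a constant $K\ge0$ and non-negative numbers $\kappa_n\to0$ with the following property. Outside a negligible event, $a^\top(\tBB-\theta_0)$ is non-zero and has the sign of $\sum_i\omega_i\psi(O_i)$ whenever
\[
\Big|\sum_{i=1}^n\omega_i\psi(O_i)\Big|>\frac{\kappa_n}{\lambda}+\frac Kn\|\xi\|^2,\qquad\text{where}\quad \xi=\sum_{i=1}^n\{\omega_if(O_i)-Pf\}.
\]
\end{assumption}

\begin{assumption}\label{tail}
With $\Lambda_n(t)=nP(1+t\psi)_-$, we have $\Lambda_n\{(1+\epsilon)\lambda\}\to0$ for some $\epsilon>0$.
\end{assumption}

The function $\Lambda_n$ is non-decreasing on $t\ge0$, and $\Lambda_n(t)\le nt^2P(\psi^2;|\psi|>1/t)$. Assumption \ref{tail} is therefore automatic when $x$ is bounded. In that case Assumption \ref{lin}, with $K=0$, follows from the asymptotically linear expansion in \citet[Corollary 1]{SS}, for any direction with positive asymptotic variance.

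The next two assumptions are sufficient for Assumption \ref{lin} at any level. Let $h_n$ be a non-random reference value of the nuisance parameter, and put $m_n=m(\cdot;\theta_0,h_n)$ and $b_n=Pm_n$.

\begin{assumption}\label{score}
The value $\theta_0$ is interior, and one of the following holds, where the standardizing constant $\sigma_n$ is bounded away from zero.
\begin{enumerate}
\item[(a)] Monotone scores. Here $p=1$. Almost surely, each map $\theta\mapsto m(O_i;\theta,\hat h)$ is non-increasing, and is continuous at $\theta_0$. The sum in \eqref{bb} is non-negative to the left of $\tBB$ and non-positive to its right. The squares of $\psi=a(m_n-b_n)/\sigma_n$ are uniformly integrable.
\item[(b)] Smooth scores. On a ball of fixed radius about $\theta_0$, the score and its first two $\theta$-derivatives are bounded uniformly in $(o,h,n)$. The matrices $M_n=P\partial_\theta m(\cdot;\theta_0,h_n)$ have bounded inverses, and $\psi=-a^\top M_n^{-1}(m_n-b_n)/\sigma_n$. For each $\epsilon>0$, outside a negligible event, $\tBB$ solves \eqref{bb} and $\|\tBB-\theta_0\|\le\epsilon$.
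\end{enumerate}
\end{assumption}

Let $d_i=m(O_i;\theta_0,\hat h)-m_n(O_i)$. In case (a) put $D_i=|d_i|$. In case (b) put $D_i=\|d_i\|+\|\partial_\theta m(O_i;\theta_0,\hat h)-\partial_\theta m(O_i;\theta_0,h_n)\|$.

\begin{assumption}\label{nuis}
For some $\epsilon_n\to0$, with probability $1-o(\alpha)$,
\[
x\sqrt n\Big(\|b_n\|+\Big\|\frac1n\sum_id_i\Big\|\Big)+x^2\Big(\frac1n\sum_iD_i^2\Big)^{1/2}+\frac{x^3}{\sqrt n}\max_iD_i\le\epsilon_n .
\]
\end{assumption}

The estimate $\hat h$ may vary with $i$, as it does under cross-fitting. If $\hat h$ is trained on a separate sample, we condition on that sample and take $h_n=\hat h$. Assumption \ref{nuis} then reduces to $x\sqrt n\|b_n\|\to0$. This is where Neyman orthogonality enters: together with a bounded second derivative in $h$, it gives $\|b_n\|\le C\|\hat h-h_0\|^2$.

If $\hat h$ is fitted on the same data, we take $h_n=h_0$. Suppose that $\hat h\in H_n$ with probability $1-o(\alpha)$, and that the differences defining $D_i$ are at most $s_n$ for all $o$ and all $h\in H_n$. Let $e_n$ be the expected supremum norm of the empirical process indexed by $\{m(\cdot;\theta_0,h)-m_n:h\in H_n\}$. By the bounded differences inequality, Assumption \ref{nuis} holds if
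\[
x\sqrt n\sup_{h\in H_n}\|Pm(\cdot;\theta_0,h)\|+xe_n+x^2s_n\to0 .
\]

\subsection{Asymptotic Properties}

The main theorem rests on a lower and an upper bound. For these two bounds let $x\to\infty$, and let $u=u_n$ be any function such that
\begin{equation}\label{A}
nPu=O(1),\qquad nPu^2\sim x^2,\qquad nP(u^2;|u|>\epsilon)=o(x^2)\quad\text{for every }\epsilon>0 .
\end{equation}
With $u_i=u(O_i)$ and $\rho(y)=\min(\|y\|^2/n,\|y\|)$, define
\[
S=\sum_i\omega_iu_i,\qquad R=\kappa_n+K\lambda\rho(\xi),\qquad U^\pm=P_W(S\le\pm R).
\]
Let $\alpha'$ be any level with $\log(1/\alpha')\sim x^2/2$. The following three lemmas are proved in the Supplementary Material.

\begin{lemma}\label{lower}
Suppose that $K=0$, or that $nP(1-2\delta+u)_-\to0$ for some $\delta\in(0,1/2)$. Then, for some $\tau_n\to1$,
\[
P_O\Big(U^+<\alpha',\ \sum_iu_i\ge x^2/3\Big)\ge\{1-o(1)\}\,\alpha'\,\{P(1+\tau_nu)_+\}^n .
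\]
\end{lemma}

\begin{lemma}\label{upper}
If $nPu\to0$ and $u\ge-1+2\delta$ for some $\delta\in(0,1/2)$, then $P_O(U^-\le\alpha')\le\{1+o(1)\}\alpha'$.
\end{lemma}

\begin{lemma}\label{verify}
Whether or not $x\to\infty$, Assumptions \ref{score} and \ref{nuis} imply Assumption \ref{lin}.
\end{lemma}

\begin{theorem}\label{main}
Let $\log(1/\alpha)=o(n)$. If Assumptions \ref{lin} and \ref{tail} hold, then
\[
\sup_{\alpha\le\alpha'\le1/2}\left|\frac{P_O(U_n<\alpha')}{\alpha'}-1\right|\longrightarrow0 .
\]
In particular this holds under Assumptions \ref{tail}--\ref{nuis}. Assumption \ref{tail} may be omitted if $\psi$ is uniformly bounded below, as it is under Assumption \ref{score}(b).
\end{theorem}

\begin{proof}
Assumptions \ref{lin} and \ref{tail} at level $\alpha$ imply the same assumptions at any larger level. It is therefore enough to prove calibration at $\alpha$. By passing to subsequences, we may suppose that $\alpha$ converges.

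Suppose first that the limit is positive. By uniform integrability, $V_n=n^{-1/2}\sum_i\psi(O_i)$ is asymptotically standard Normal, while $n^{-1}\sum_i\psi^2(O_i)\to1$ and $n^{-1/2}\max_i|\psi(O_i)|\to0$ in probability. The threshold in Assumption \ref{lin} is $o_{P_{OW}}(\sqrt n)$. The Berry--Esseen theorem, applied given the data, yields $U_n=\Phi(-V_n)+o_{P_O}(1)$. Hence $U_n$ is asymptotically uniform.

Now let $\alpha\to0$ and take $u=\lambda\psi$, which satisfies \eqref{A}. The event $\|\xi\|>n$ is negligible by Bernstein's inequality, and outside it $\rho(\xi)=\|\xi\|^2/n$. After increasing $\kappa_n$ by $1/n$, Assumption \ref{lin} gives, for each $\eta\in(0,1)$,
\[
U^--\eta\alpha\le U_n\le U^++\eta\alpha\qquad\text{with probability }1-o(\alpha).
\]
Define $\delta$ by $1-2\delta=1/(1+\epsilon)$, so that Assumption \ref{tail} reads $nP(1-2\delta+u)_-\to0$. Since $P(1+\tau_nu)_+\ge1$, Lemma \ref{lower} with $\alpha'=(1-\eta)\alpha$ gives $\liminf P_O(U_n<\alpha)/\alpha\ge1-\eta$.

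Replacing $u$ by $\max(u,-1+2\delta)$ can only decrease $U^-$. The new function satisfies \eqref{A} and has mean $o(1/n)$. Lemma \ref{upper} with $\alpha'=(1+\eta)\alpha$ gives $\limsup P_O(U_n<\alpha)/\alpha\le1+\eta$. Let $\eta\to0$. The last two statements follow from Lemma \ref{verify} and $\lambda\to0$.
\end{proof}

Lemma \ref{lower} also gives a converse.

\begin{theorem}\label{sharp}
Suppose that Assumption \ref{score}(a) holds with $\hat h=h_n$. Put $\beta_n=x\sqrt n\,b_n/\sigma_n$ and $\bar\Lambda_n(t)=nP(t|\psi|-1)_+$.
\begin{enumerate}
\item[(i)] If $\beta_n\to0$ and $\bar\Lambda_n\{(1+\epsilon)\lambda\}\to0$ for some $\epsilon>0$, then the posterior is calibrated at level $\alpha$ in both directions.
\item[(ii)] If the posterior is calibrated at level $\alpha$ in both directions, then $\beta_n\to0$ and $\bar\Lambda_n\{(1-\epsilon)\lambda\}\to0$ for every $\epsilon\in(0,1)$.
\end{enumerate}
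\end{theorem}

\begin{proof}
Part (i) is Theorem \ref{main} applied to $m/\sigma_n$. For (ii) we pass freely to subsequences, and use the symmetry between the two directions to take $a=1$. By monotonicity,
\[
U_n\le P_W\Big[\sum_i\omega_i\{\lambda\psi(O_i)+\beta_n/n\}\le0\Big].
\]
Suppose that $\beta_n\ge\beta>0$. If $x\to\infty$, Lemma \ref{lower} with $u=\lambda\psi+\beta/n$ and $R=0$ gives $\liminf P_O(U_n<\alpha)/\alpha\ge e^\beta$. If $x$ converges to a finite limit, then $U_n\le\Phi(-V_n-\beta/x)+o_{P_O}(1)$, and the lower limit again exceeds one. Hence $\beta_n\to0$.

Suppose next that $\Lambda_n\{(1-\epsilon)\lambda\}\ge c>0$, which forces $x\to\infty$. For $u=\lambda\psi+\beta_n/n$ we have
\[
P(1+\tau_nu)_+\ge1+\{\Lambda_n(\tau_n\lambda)-\tau_n|\beta_n|\}/n\ge1+\{c-o(1)\}/n .
\]
Lemma \ref{lower} gives $\liminf P_O(U_n<\alpha)/\alpha\ge e^c$, a contradiction.
\end{proof}

When very small levels matter, these results suggest the following scheme.

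\begin{algo}\label{alg}
Fit $\hat h$ on a training sample. On the remaining $n$ observations, repeatedly draw Dirichlet weights and solve \eqref{bb} with $\hat h$ fixed. Report posterior quantiles of $a^\top\tBB$, and not a Normal interval built from the posterior mean and variance.
\end{algo}

\section{Examples}

\subsection{Range of Levels}

In the setting of Theorem \ref{sharp}, let $\beta_n\to0$ and let the law of $\psi$ be fixed.
\begin{enumerate}
\item If $\psi$ is bounded, calibration holds whenever $\log(1/\alpha)=o(n)$.
\item If $\psi$ is Normal, then $\bar\Lambda_n(t)=n\exp[-\{1+o(1)\}/(2t^2)]$ as $t\to0$. At $\log(1/\alpha)=cn/\log n$, calibration holds for $c<1/4$ and fails for $c>1/4$.
\item If $P|\psi|^q<\infty$ with $q\ge2$, then $\bar\Lambda_n(t)=o(nt^q)$. Calibration holds whenever $\log(1/\alpha)=O(n^{1-2/q})$.
\item If $P_O(|\psi|>y)\asymp y^{-q}$ with $q>2$, then $\bar\Lambda_n(t)\asymp nt^q$. Calibration in both directions holds if and only if $\log(1/\alpha)=o(n^{1-2/q})$.
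\end{enumerate}

The range $o(n)$ cannot be enlarged even for bounded scores. Let $O=\pm1$ with equal probabilities and $m=O-\theta$. If $k$ observations equal one, then $U_n=\pi_k:=\Pr\{\mathrm{Bin}(n-1,1/2)\ge k\}$. For $0<k<n$ we have $\pi_{k-1}\ge\pi_kk/(n-k)$, and so
\[
\frac{P_O(U_n\le\pi_k)}{\pi_k}=\frac{\pi_k+\pi_{k-1}}{2\pi_k}\ge\frac n{2(n-k)} .
\]
Let $k/n$ tend to a limit slightly above $1/2$, and take $\alpha'$ just above $\pi_k$. This shows that the conclusion of Theorem \ref{main} fails at $\alpha=e^{-cn}$ for every $c>0$.

\subsection{Average Treatment Effects}

Let $O=(X,Z,Y)$ with binary treatment $Z$, let $h=(\mu,e)$, and take the augmented inverse probability weighted score
\[
m=\mu(1,X)-\mu(0,X)+\frac{Z\{Y-\mu(1,X)\}}{e(X)}-\frac{(1-Z)\{Y-\mu(0,X)\}}{1-e(X)}-\theta .
\]
Suppose that $Y$ and the fitted $\mu$ are uniformly bounded, that the fitted $e$ lies in $[\epsilon,1-\epsilon]$, and that $\mathrm{var}(Y\mid X,Z)\ge\epsilon$. Then Assumption \ref{score}(a) holds with $\sigma_n^2\ge\epsilon$ and $\psi$ uniformly bounded. With $\mu_0$ and $e_0$ the true regression function and propensity score, the bias is
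\[
b_n=E_{P_O}\left[\{e(X)-e_0(X)\}\left\{\frac{\mu(1,X)-\mu_0(1,X)}{e(X)}+\frac{\mu(0,X)-\mu_0(0,X)}{1-e(X)}\right\}\right].
\]
Suppose that in Algorithm \ref{alg} the product of the two $L_2$ errors is $O_{P_O}(n^{-s})$, where $1/2<s\le1$. Then, for $\log(1/\alpha)=o(n^{2s-1})$, the miss probability given the training sample is $\alpha\{1+o_{P_O}(1)\}$.

In a randomized trial we take $e=e_0$, so that $b_n=0$. Theorem \ref{main} is then uniform over the fitted $\mu$, and can be integrated over the training sample. Algorithm \ref{alg} is thus calibrated unconditionally whenever $\log(1/\alpha)=o(n)$, for any bounded learner, consistent or not. For $J=e^{o(n)}$ outcomes satisfying the same bounds, equal-tailed intervals of credibility $1-\alpha_0/J$ have simultaneous coverage at least $1-\alpha_0-o(1)$.

\section{Discussion}

\subsection{Cutting Feedback and Re-use of the Data}

\citet{SS} interpret orthogonality as a justification for fitting $\hat h$ once, on the full sample. In the tails this justification has a limit, even when the nuisance parameter is a scalar. Let $h_0=E_{P_O}(O)$, $\theta_0=h_0-h_0^2$ and
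\[
m(O;\theta,h)=h^2+(1-2h)O-\theta .
\]
This score is orthogonal, since $Pm(\cdot;\theta_0,h)=(h-h_0)^2$.

\begin{theorem}\label{reuse}
Let $O=\pm1$ with equal probabilities, and let $\hat h$ be the mean of $O_1,\ldots,O_n$. Among levels with $\log(1/\alpha)=o(n)$, the posterior is calibrated in both directions if and only if $\log(1/\alpha)=o(n^{1/3})$.
\end{theorem}

\begin{proof}
The stated condition is $n\lambda^3\to0$. Suppose it holds, and choose $\nu_n\to\infty$ with $\nu_n^2n\lambda^3\to0$. By Hoeffding's inequality, $|\hat h|\le\nu_n\lambda$ with probability $1-o(\alpha)$. With $h_n=0$ we have $b_n=0$, $n^{-1}\sum_id_i=-\hat h^2$ and $D_i\le3|\hat h|$. Hence Assumption \ref{nuis} holds and Theorem \ref{main} applies.

Conversely, let $n\lambda^3\ge c>0$ along a subsequence, and put $u_i=\lambda O_i+c/(16n)$. For large $n$, the inequality $\sum_iu_i\ge x^2/3$ implies $\hat h\ge\lambda/4$. If also $\hat h<1/2$, then $\tBB\le0$ implies
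\[
\sum_iw_{in}O_i\le-\frac{\hat h^2}{1-2\hat h}\le-\frac{\lambda^2}{16},
\]
and hence $S\le0$. On this event $U_n\le U^+$, with $a=1$ and $R=0$. Since $P_O(\hat h\ge1/2)=o(\alpha)$, Lemma \ref{lower} gives $\liminf P_O(U_n<\alpha)/\alpha\ge e^{c/16}$.
\end{proof}

In this example the Linked Bayesian Bootstrap \citep{Linked} solves the equations for the stacked score $(m,O-h)$ with common weights. The stacked score satisfies Assumption \ref{score}(b) and has no nuisance parameter, so its posterior is calibrated whenever $\log(1/\alpha)=o(n)$. Propagating the uncertainty in $h$ makes no difference to first order, yet it extends the range from $o(n^{1/3})$ to $o(n)$.

\subsection{Choice of the Weights}

The first-order duality holds for a large class of exchangeable weights \citep{SS,LH}. Duality in the tails characterizes the Bayesian bootstrap, and a single sampling model is enough to show it.

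\begin{theorem}\label{weights}
Let $w_{in}=\omega_i/\sum_j\omega_j$, where the $\omega_i$ are now i.i.d.\ from any fixed non-degenerate law on $(0,\infty)$. Let $O$ equal $2$ or $-1$ with probabilities $1/3$ and $2/3$, and take $m=O-\theta$ and $a=1$. Calibration holds at every sequence of levels with $\log(1/\alpha)=o(n)$ if and only if the $\omega_i$ are exponential.
\end{theorem}

\begin{proof}
Sufficiency follows from Theorem \ref{main}. For necessity, note that there is $c>0$ such that, for all large $n$,
\begin{equation}\label{two}
1/2\le P_O(U_n<\alpha)/\alpha\le2\qquad\text{for all }\alpha\in[e^{-cn},1/2].
\end{equation}
Otherwise we could select a violating sequence of levels with $\log(1/\alpha)=o(n)$.

Let $N$ count the observations equal to $2$. Then $U_n=\pi_n(N)$, where $\pi_n(k)=\Pr(2\sum_{i\le k}\omega_i\le\sum_{i>k}\omega_i)$ is non-increasing in $k$. Chernoff's theorem states that $k^{-1}\log\Pr(Y_1+\cdots+Y_k\le0)\to\log\inf_{t\ge0}Ee^{-tY_1}$ for any i.i.d.\ real variables \citep[Theorem 3.1]{Bah}. Fix a rational $q\in(1/3,1)$, let $n$ run through the multiples of its denominator, and put $\Psi(t)=-\log Ee^{-t\omega_1}\in[-\infty,\infty)$. Applying the theorem to blocks of weights gives
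\[
-n^{-1}\log\pi_n(nq)\to I(q):=\sup_{t\ge0}\{q\Psi(2t)+(1-q)\Psi(-t)\}.
\]
Both $P_O(N\ge nq)$ and $P_O(N>nq)$ equal $\exp\{-nJ(q)+o(n)\}$, where
\[
J(q)=q\log(3q)+(1-q)\log\{3(1-q)/2\}.
\]
Suppose that $J(q)<c$ and $I(q)\ne J(q)$. Take $r<c$ strictly between these two values, and $\alpha=e^{-rn}$. If $I(q)>r$, then for large $n$ the event $N\ge nq$ implies $U_n<\alpha$. If $I(q)<r$, then $U_n<\alpha$ implies $N>nq$. Either case contradicts \eqref{two}. Hence $I=J$ at all rationals in some interval $(1/3,q_0)$.

In particular $I(q)>0$ there, so $\Psi$ is finite, and hence analytic, near zero. The concave function of $t$ in the definition of $I(q)$ has slope $(3q-1)E\omega_1$ and second derivative $-(3q+1)\mathrm{var}(\omega_1)$ at zero. For $q$ slightly above $1/3$ it is therefore maximized at some $t_q>0$, and $t_q\to0$ as $q\downarrow1/3$. For rational $q$, the line $q'\mapsto q'\Psi(2t_q)+(1-q')\Psi(-t_q)$ lies below $J$ near $q$ and touches it at $q$. It is thus the tangent to $J$, which gives
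\[
e^{\Psi(2t_q)}=3q,\qquad e^{\Psi(-t_q)}=3(1-q)/2 .
\]
So $H=e^\Psi$ satisfies $H(2t)+2H(-t)=3$ at points accumulating at zero, and hence in a neighborhood of zero. Its Taylor coefficients obey $\{2^k+2(-1)^k\}H_k=0$ for $k\ge1$, so $H_k=0$ for $k\ge2$. Therefore $Ee^{-t\omega_1}=1/(1+tE\omega_1)$ near zero, and $\omega_1$ is exponential.
\end{proof}

\subsection{Future Work}

For $p>1$ and $\alpha\to0$ we have verified Assumption \ref{lin} only for bounded scores, and we have treated linear contrasts but not joint credible regions. Theorem \ref{sharp} leaves open a window of relative width $o(1)$ around the threshold, such as $c=1/4$ in the Normal example. Our results concern exact posterior quantiles. At very small levels these would have to be computed by importance sampling, for which the tilted weights of Section \ref{prelim} are a natural proposal.

\bigskip
\begin{center}{\large\textsc{Supplementary Material}}\end{center}
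\setcounter{section}{0}
\renewcommand\thesection{S.\arabic{section}}

\section{Changes of Measure}\label{prelim}

This section and the next two use the setting of Lemmas \ref{lower} and \ref{upper}, and we write $\alpha$ for $\alpha'$. Split $\{1,\ldots,n\}$ into halves $I_1$ and $I_2$ whose sizes differ by at most one. We repeatedly use the standard device of conditioning on one half and applying a Normal approximation to the other.

\subsection{Three standard estimates}

Let $\chi$ be a fixed function with $\chi(u)=c_1u+c_2u^2+o(u^2)$ at zero and $|\chi(u)-c_1u|\le Cu^2$ on the range of $u$. Splitting at $|u|=\epsilon$ and using \eqref{A} gives
\begin{equation}\label{M}
nP\chi(u)=\{c_2+o(1)\}x^2 .
\end{equation}

We have $\rho(y_1+\cdots+y_k)\le k^2\max_j\rho(y_j)$. If $V$ is a sum of at most $n$ independent centered vectors of fixed dimension with bounded sub-exponential norms, Bernstein's inequality gives
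\begin{equation}\label{B}
\Pr\{\rho(V)>z\}\le Ce^{-z/C}\qquad(z\ge0).
\end{equation}

Let $V$ be a sum of independent real variables, with mean $\mu$ and variance $s^2$. Let $\varepsilon$ be $s^{-3}$ times the sum of their absolute centered third moments. By the Berry--Esseen theorem, $V$ falls in any given interval of length $l$ with probability at most $l/s+C\varepsilon$. Integration by parts also gives, for every $y$,
\begin{equation}\label{BE}
\left|E(e^{y-V};V\ge y)-\int_0^\infty\frac{e^{-z}}s\,\phi\Big(\frac{y+z-\mu}s\Big)dz\right|\le C\varepsilon .
\end{equation}
The integral is at most $1/(s\sqrt{2\pi})$. It is asymptotic to this value if $s\to\infty$ and $y-\mu=o(s)$.

\subsection{Tilting the data}

Define $L$ by $e^{-L}=\alpha x\sqrt{2\pi}$, so that $L\sim x^2/2$. The function
\[
\tau\mapsto nP\{(1+\tau u)\log(1+\tau u);\,\tau u>-1\}\big/P(1+\tau u)_+
\]
is continuous. By \eqref{M} and $x^2=o(n)$, it equals $\{\tau^2/2+o(1)\}x^2$ for each fixed $\tau>0$. It therefore takes the value $L$ at some $\tau_n\to1$.

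Replace $u$ by $\tau_nu$ and $(\kappa_n,K)$ by $(2\kappa_n,2K)$. This preserves \eqref{A}, and can only increase $U^+$ and decrease $U^-$. In the first case of Lemma \ref{lower}, put $\delta=1/2$. In the second case, the rescaled function satisfies $nP_O(u<-1+\delta)\to0$ and $nP(1+u)_-\to0$. In Lemma \ref{upper}, it satisfies $1+tu\ge\delta$ for $0\le t\le1+\delta/2$ and large $n$.

Let $\gamma=P(1+u)_+$, which tends to one. Under $Q$, let the observations be i.i.d.\ with density $(1+u)_+/\gamma$ with respect to $P_O$. Put
\[
\ell(t)=\sum_i\log(1+tu_i),\qquad T=\ell(1)-L .
\]
For any event $F\subset\{\min_iu_i>-1\}$ determined by the data,
\begin{equation}\label{CM}
P_O(F)=\gamma^n\,\alpha\,x\sqrt{2\pi}\,E_Q(e^{-T};F).
\end{equation}
Under $Q$, the variable $T$ has mean zero. By \eqref{M} and $L^2/n=o(x^2)$, its variance is asymptotic to $x^2$, and the absolute third moments of its summands add to $o(x^2)$. Thus \eqref{BE} applies to $T$, and to each of its halves, with $\varepsilon=o(1/x)$. For fixed $y$ we obtain
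\begin{equation}\label{W}
x\sqrt{2\pi}\,E_Q(e^{-T};T\ge y)\to e^{-y}.
\end{equation}
If a variable $Y$ and an event $F$ are determined by the same half of the data, conditioning on that half gives
\begin{equation}\label{H}
x\,E_Q(e^{-T};T\ge-Y,\,F)\le C\,E_Q(e^Y;F).
\end{equation}

\subsection{Tilting the weights}

Fix data with all $1+tu_i>0$. Under $P^t$, let the $\omega_i$ be independent exponential variables with rates $1+tu_i$. Then
\begin{equation}\label{CW}
U^\pm=e^{-\ell(t)}E^t(e^{tS};S\le\pm R),\qquad E^tS=\ell'(t),\qquad\mathrm{var}^t(S)=-\ell''(t).
\end{equation}
Write $\xi_j=\sum_{i\in I_j}(\omega_i-E^t\omega_i)f(O_i)$ and
\[
v_i=\frac{u_i}{1+u_i}1_{\{u_i\ge-1+\delta\}},\qquad\Xi_j=\sum_{i\in I_j}\Big\{\frac{f(O_i)}{1+u_i}1_{\{u_i\ge-1+\delta\}}-Pf\Big\}.
\]
Note that $|v_i|\le1/\delta$.

\begin{lemma}\label{central}
Consider any non-random sequence of samples with $\min_iu_i>-1$, $\sum_i|v_i|^3=o(x^2)$ and $\sum_{i\in I_j}v_i^2\sim x^2/2$ for $j=1,2$.
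\begin{enumerate}
\item[(a)] If $K=0$, then $U^+\le\{1+o(1)\}\alpha e^{-T}$.
\item[(b)] If $\min_iu_i\ge-1+\delta$ and $\lambda\rho(\Xi_j)\to0$ for $j=1,2$, the same bound holds for any $K$. If also $\sum_iv_i=o(x)$, then $U^-\ge\{1-o(1)\}\alpha e^{-T}$.
\end{enumerate}
\end{lemma}

\begin{proof}
By \eqref{CW}, $U^\pm=\alpha e^{-T}x\sqrt{2\pi}\,E^1(e^S;S\le\pm R)$. Under $P^1$, the terms of $S$ with $u_i\ge-1+\delta$ are $v_i$ times independent standard exponentials. Their sum has variance asymptotic to $x^2$, and $\varepsilon=o(1/x)$ for this sum and for each half of it. For (a), condition on the remaining terms and apply \eqref{BE} to $-S$.

For (b), \eqref{BE} gives both claims with $R$ replaced by zero. The error from this replacement is at most $E^1(e^S;|S|\le R)$. Since $\xi=\Xi_1+\Xi_2+\xi_1+\xi_2$, we have $R\le\max(R_1,R_2)$, where $R_j=\kappa_n+16K\lambda\{\rho(\Xi_j)+\rho(\xi_j)\}$. Conditioning on the weights in $I_j$ gives
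\[
E^1(e^S;|S|\le R)\le\sum_{j=1}^2E^1(e^{R_j};|S|\le R_j)\le\frac1x\sum_{j=1}^2E^1\big[e^{R_j}\{CR_j+o(1)\}\big].
\]
This is $o(1/x)$, by \eqref{B} and $\lambda\to0$.
\end{proof}

\section{Proof of Lemma \ref{lower}}

By \eqref{M}, $nE_Qv_1^2\sim x^2$, while $nE_Q|v_1|^3$ and $nE_Qv_1^4$ are $o(x^2)$. Hence, in $Q$-probability,
\[
x^{-2}\sum_{i\in I_j}v_i^2\to1/2,\qquad x^{-2}\sum_{i\in I_j}|v_i|^3\to0 .
\]
In the second case of the lemma, we also have $Q(\min_iu_i<-1+\delta)\to0$ and $n(\gamma-1)=O(1)$. Then $E_Q\Xi_j=O(1)$, and \eqref{B} gives $\lambda\rho(\Xi_j)\to0$ in $Q$-probability.

We can therefore choose events $F_j$, determined by the half $I_j$, such that $Q(F_j)\to1$ and the upper bound of Lemma \ref{central} holds along every sequence of samples in $F_1\cap F_2$. That bound is then uniform on $F_1\cap F_2$.

Fix $y>0$. For large $n$, on $F_1\cap F_2\cap\{T\ge y\}$ we have $U^+<\alpha$ and $\sum_iu_i\ge\ell(1)\ge L$. The latter inequality implies that the sum before rescaling is at least $x^2/3$. By \eqref{CM}, \eqref{W}, and \eqref{H} with $Y=0$, this event has $P_O$-probability at least
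\[
\gamma^n\alpha\{e^{-y}-o(1)-CQ(F_1^c)-CQ(F_2^c)\}.
\]
Letting $y\downarrow0$ completes the proof. \qed

\section{Proof of Lemma \ref{upper}}

Here $\gamma^n\to1$, and the indicators in $v_i$ and $\Xi_j$ equal one. We must show that samples with $T<0$, which receive a large weight in \eqref{CM}, contribute little to the event $\{U^-\le\alpha\}$. Define
\[
g(u)=\log(1+u)-\frac u{1+u}\ge0,\qquad A=\ell'(1)=\sum_iv_i,\qquad G_j=\sum_{i\in I_j}\{g(u_i)-E_Qg(u_i)\}.
\]
At zero, $g(u)=u^2/2+o(u^2)$. Since $E_QA=nPu/\gamma\to0$,
\begin{equation}\label{dec}
T=A+G_1+G_2+o(1).
\end{equation}

\subsection{Localization}

Fix $\eta>0$. Apply Markov's inequality to the exponentials of $\pm s\sum_{I_j}v_i^2$ and $-s\sum_{I_j}g(u_i)$, and evaluate their expectations by \eqref{M}. Since $|I_j|E_Qg(u_1)\sim x^2/4$, we find that for every fixed $s>0$,
\begin{equation}\label{super}
P_O\Big(\Big|\sum_{i\in I_j}v_i^2-\frac{x^2}2\Big|>\eta x^2\Big)+P_O(G_j<-\eta x^2)\le3e^{-s\eta x^2+o(x^2)}.
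\end{equation}
This is $o(\alpha)$ for large $s$. Let $\mathcal B$ be the event that $x^2/4\le\sum_{I_j}v_i^2\le x^2$ for $j=1,2$ and $\|\sum_i\{f(O_i)-Pf\}\|\le Cx\sqrt n$. By \eqref{super} and Hoeffding's inequality, $P_O(\mathcal B^c)=o(\alpha)$ for large $C$.

For $t\in[1/2,1+\delta/2]$, the ratio $(1+u_i)/(1+tu_i)$ is bounded above and away from zero. On $\mathcal B$ we have $\sum_i|v_i|\le Cx\sqrt n$. Hence, on $\mathcal B$ and for such $t$,
\begin{equation}\label{onB}
-\ell''(t)\asymp x^2,\qquad\|E^t\xi\|\le Cx\sqrt n,\qquad\|E^t\xi-E^1\xi\|\le C|t-1|x\sqrt n .
\end{equation}
The variance of each half of $S$ under $P^t$ is also of order $x^2$. It follows from \eqref{B} and \eqref{onB} that $R=o(x^2)$ and $S-\ell'(t)=O(x)$ in $P^t$-probability, uniformly on $\mathcal B$. So if $\ell'(t)\le-\eta x^2$, then for large $n$ \eqref{CW} gives
\begin{equation}\label{crude}
U^-\ge\tfrac12\exp\{-\ell(t)+t\ell'(t)-Cx\}=\tfrac12\exp\Big\{-\sum_ig(tu_i)-Cx\Big\}.
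\end{equation}

Let $t_k=\{1-(3/4)^k\}^{1/2}$, so that $t_0=0$ and $t_1=1/2$. We claim that, for each fixed $k$,
\begin{equation}\label{ind}
P_O\{U^-\le\alpha,\ t_k\ell'(t_k)<-\eta x^2\}=o(\alpha)\qquad\text{for every }\eta>0 .
\end{equation}
This is trivial for $k=0$. Suppose it holds for $k$, and fix $\eta'>0$. By \eqref{crude} and the induction hypothesis, the event for $k+1$ is contained, up to probability $o(\alpha)$, in
\[
\Big\{\sum_ig(t_{k+1}u_i)\ge(\tfrac12-\eta')x^2,\quad t_k\ell'(t_k)\ge-\eta'x^2\Big\}.
\]
On this set $\sum_i\chi(u_i)\ge(3/4-5\eta'/2)x^2$, where $\chi(u)=\frac32g(t_{k+1}u)+t_ku/(1+t_ku)$. The function $e^\chi-1$ grows like $u^{3/2}$, and its quadratic coefficient at zero is $3t_{k+1}^2/4-t_k^2/2$. By Markov's inequality and \eqref{M}, the set has probability at most
\[
\exp\Big[x^2\Big\{\tfrac34t_{k+1}^2-\tfrac12t_k^2-\tfrac34+\tfrac52\eta'+o(1)\Big\}\Big]
=\exp\Big[x^2\Big\{-\tfrac12-\tfrac1{16}(\tfrac34)^k+\tfrac52\eta'+o(1)\Big\}\Big].
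\]
This is $o(\alpha)$ for small $\eta'$, which proves \eqref{ind}.

On $\mathcal B$ we have $A\ge\ell'(t_k)-C(1-t_k)x^2$ for $k\ge1$, and $t_k\to1$. Hence $P_O(U^-\le\alpha,\ A<-\eta x^2)=o(\alpha)$ for every $\eta>0$. Markov's inequality also gives $P_O(T>\eta x^2)\le\gamma^ne^{-L-\eta x^2}=o(\alpha)$. Combine these two bounds with \eqref{dec} and \eqref{super}, and let $\eta$ decrease slowly with $n$. We obtain $\eta_n\to0$ such that $P_O(U^-\le\alpha,\ \mathcal D^c)=o(\alpha)$, where
\[
\mathcal D=\mathcal B\cap\Big\{\max\Big(|A|,\,|T|,\,|G_j|,\,\Big|\sum_{i\in I_j}v_i^2-\frac{x^2}2\Big|\Big)\le\eta_nx^2\ \text{ for }j=1,2\Big\}.
\]

\subsection{A lower bound for the posterior tail}

Fix data in $\mathcal D$, and put $\Xi=\Xi_1+\Xi_2=E^1\xi$ and
\[
r=1+A^2/x^2+16K\lambda\rho(\Xi).
\]
Uniformly on $\mathcal D$ we have $r=o(x^2)$. By \eqref{onB}, there is $t=1+o(1)$ with $\ell'(t)=-2r$ and $|t-1|\le C(|A|+r)/x^2$. Thus $(t-1)^2x^2\le Cr$. It follows that $\rho(E^t\xi-\Xi)\le Cr$ and, by concavity, that
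\[
\ell(t)\le\ell(1)+(t-1)A\le\ell(1)+Cr .
\]
Since $\xi=\Xi+(E^t\xi-\Xi)+\xi_1+\xi_2$ and $\lambda\to0$, for large $n$ we have $R\le2r$ whenever $16K\lambda\rho(\xi_j)\le1$ for $j=1,2$.

Under $P^t$, the sum $S$ has mean $-2r$, and its summands are bounded multiples of standard exponentials. The Berry--Esseen error for $S$ and for each half is therefore $O(1/x)$. For a large constant $c_0$, this gives $P^t(-c_0\le S+2r\le0)\ge2/x$ for large $n$. Conditioning on the weights in $I_j$ and using \eqref{B},
\[
P^t\{-c_0\le S+2r\le0,\ 16K\lambda\rho(\xi_j)>1\}=o(1/x).
\]
Hence $P^t(-2r-c_0\le S\le-R)\ge1/x$, and \eqref{CW} yields
\begin{equation}\label{fine}
U^-\ge x^{-1}\exp\{-\ell(t)-t(2r+c_0)\}\ge\alpha\,e^{-T-Cr}.
\end{equation}

Define $Y=\max(Y_1,Y_2)$, where
\[
Y_j=\frac{G_j^2}{x^2}1_{\{|G_j|\le\eta_nx^2\}}+\lambda\rho(\Xi_j)+\frac1{x^2}\sum_{i\in I_j}|v_i|^3 .
\]
By \eqref{dec}, $r\le C(1+Y+\eta_n|T|)$ on $\mathcal D$. If also $U^-\le\alpha$, then \eqref{fine} gives $-T\le Cr$. Since $\eta_n\to0$, the term in $|T|$ can be absorbed when $T<0$. So for a constant $C_1$,
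\begin{equation}\label{Tlow}
T\ge-C_1(1+Y)\qquad\text{on }\mathcal D\cap\{U^-\le\alpha\}.
\end{equation}

\subsection{Completion of the proof}

We show that $E_Qe^{cY_j}\to1$ for every fixed $c>0$. By H\"older's inequality, it is enough to treat the three terms of $Y_j$ separately. For the second term, use \eqref{B}, $E_Q\Xi_j=o(1)$ and $\lambda\to0$. For the third, the expectation is at most $\exp(2cnE_Q|v_1|^3/x^2)$ for large $n$, and this tends to one.

For the first term, let $|s|\le1/2$. Then
\[
\log E_Qe^{sG_j}\le\tfrac12s^2\,nE_Q\{g^2(u_1)e^{g(u_1)/2}\}=s^2o(x^2).
\]
The last step uses \eqref{M}: the function $(1+u)g^2(u)e^{g(u)/2}$ is $O(u^4)$ at zero and $O(u^{3/2}\log^2u)$ at infinity. Fix $c'>c$. For $0<y\le\eta_nx^2$, the choice $s=\pm2c'y/x^2$ gives $Q(|G_j|>y)\le2\exp(-c'y^2/x^2)$ for large $n$. The exponential moment of order $c$ of the first term is then at most $1+2c/(c'-c)$, and $c'$ is arbitrary.

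Consequently there are $\zeta_n\to0$ with $E_Q(e^{C_1Y_j};Y_j>\zeta_n)\to0$. By \eqref{Tlow} and \eqref{H},
\[
xE_Q(e^{-T};U^-\le\alpha,\ \mathcal D,\ Y>\zeta_n)\le\sum_{j=1}^2xE_Q\{e^{-T};T\ge-C_1(1+Y_j),\ Y_j>\zeta_n\}\to0 .
\]

It remains to consider $\{U^-\le\alpha\}\cap\mathcal D\cap\{Y\le\zeta_n\}$. Fix $y>0$, and suppose that for infinitely many $n$ this event contains a sample with $T<-y$. Along these samples $T=O(1)$ by \eqref{Tlow}, and $G_j=o(x)$, so $A=o(x)$ by \eqref{dec}. Lemma \ref{central}(b) then gives $U^-\ge\{1-o(1)\}\alpha e^y>\alpha$, a contradiction. Hence $T\ge-y$ on this event for large $n$. By \eqref{CM} and \eqref{W},
\[
P_O(U^-\le\alpha)\le\alpha\{e^y+o(1)\}.
\]
Letting $y\downarrow0$ completes the proof. \qed

\section{Proof of Lemma \ref{verify}}

Choose $\nu_n\to\infty$ with $\nu_n(\epsilon_n+\lambda)\to0$. On the event in Assumption \ref{nuis},
\[
n\|b_n\|+\Big\|\sum_id_i\Big\|\le\frac{\epsilon_n}\lambda,\qquad\sum_iD_i^2\le\frac{\epsilon_n^2}{\lambda^2x^2},\qquad\max_iD_i\le\frac{\epsilon_n}{\lambda x^2},\qquad\sum_iD_i\le\frac{\epsilon_nn}{x^2}.
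\]
Bernstein's inequality, applied given the data, yields
\[
P_W\Big\{\Big\|\sum_i(\omega_i-1)d_i\Big\|>\nu_n\epsilon_n/\lambda\Big\}\le Ce^{-\nu_nx^2/C}=o(\alpha).
\]
The event $\sum_i\omega_i>2n$ is also negligible. Thus, outside a negligible event,
\begin{equation}\label{sc}
\sum_i\omega_im(O_i;\theta_0,\hat h)=\sum_i\omega_i\{m_n(O_i)-b_n\}+o(1/\lambda).
\end{equation}
Here and below, $o(1/\lambda)$ denotes a quantity with a non-random bound of that order.

In case (a), if the left side of \eqref{sc} is non-zero, then $\tBB-\theta_0$ has the same sign, by monotonicity and continuity at $\theta_0$. Assumption \ref{lin} follows with $K=0$.

In case (b), let $f$ list the entries of $m_n-b_n$ and of $\partial_\theta m(\cdot;\theta_0,h_n)$. By \eqref{B}, outside a negligible event, $\|\xi\|\le\nu_nx\sqrt n=o(n)$. The conditional Bernstein bound also applies to the differences of the derivatives, so outside a negligible event
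\[
\Big\|\sum_i\omega_i\partial_\theta m(O_i;\theta_0,\hat h)-nM_n\Big\|\le C\|\xi\|+\epsilon_nn/x^2+o(1/\lambda).
\]
Put $\Delta=\tBB-\theta_0$. Outside a further negligible event, $\|\Delta\|\le\epsilon$ for a small fixed $\epsilon$. A second-order Taylor expansion of \eqref{bb}, together with \eqref{sc}, gives
\[
\Big\|nM_n\Delta+\sum_i\omega_i\{m_n(O_i)-b_n\}\Big\|\le C\big(\|\xi\|+\epsilon_nn/x^2+n\|\Delta\|\big)\|\Delta\|+o(1/\lambda).
\]
Since $M_n^{-1}$ is bounded, for small $\epsilon$ this implies $n\|\Delta\|\le C\|\xi\|+o(1/\lambda)$. Substitute this bound into the right side, and note that $\epsilon_n\|\xi\|/x^2\le\nu_n\epsilon_n/\lambda=o(1/\lambda)$. We obtain
\[
\Big|\frac{n\,a^\top\Delta}{\sigma_n}-\sum_i\omega_i\psi(O_i)\Big|\le\frac Cn\|\xi\|^2+o(1/\lambda),
\]
which gives Assumption \ref{lin}. \qed

\end{document}
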